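# Contextual Bandits with Costly Observations: Minimax Regret and Optimal Value Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits in which the learner must decide what to observe. In each of $T$ rounds it runs one of $m$ experiments, sees one of $d$ outcomes, takes one of $A$ actions, and receives bandit feedback. Existing methods give regret $\tilde O(\sqrt{mdAT})$, while standard constructions give the lower bound $\Omega(\sqrt{(m+d)AT})$. We show that neither is tight. For all $m\ge1$, $d,A\ge2$ and $T\ge mdA\lceil\log_2d\rceil^4$, the minimax regret is
$$\Theta\left(\sqrt{dAT}+\frac{\sqrt{mdAT}}{(\log d)^{1/4}}\right).$$
The main step is to determine how accurately the optimal value of a tabular contextual bandit can be estimated. With $n\ge d\lceil\log_2 d\rceil$ rounds, the minimax error is $\Theta(\min\{1,\sqrt{dA/(n\log d)}\})$. Our estimator simulates robust amplitude amplification with classical samples and signed weights, and it has optimal regret while collecting its data.

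## 1 Introduction

The contextual bandit (Auer et al., 2002) is a basic model of decisions made with side information. It assumes that the context arrives for free. In medical diagnosis, recommendation and sensing, however, the context comes from a test, a question or a measurement, and only a few of these can be afforded. The learner must then find out both which observation to make and how to act on it. The first task is an online version of the comparison of experiments (Blackwell, 1953).

Zolghadr et al. (2013) formalize this problem as online probing, and Atan and van der Schaar (2016) study it with finite contexts and bandit rewards. Suppose there are $m$ possible observations, each with $d$ outcomes, and $A$ actions. The problem is a decision tree with $mdA$ leaves, so algorithms for tree-form problems have regret $\tilde O(\sqrt{mdAT})$ (Fiegel et al., 2023). Appendix A discusses earlier work in more detail.

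To our knowledge, no matching lower bound is available. The standard constructions hide either one good experiment–action pair or one good action per outcome, and they give only $\Omega(\sqrt{(m+d)AT})$. Behind this gap is a statistical question. The learner needs a good policy for only one experiment, and for the others it needs only their *values*. Is it easier to estimate the optimal value than to learn a good policy? Kong et al. (2020) and Lee et al. (2023) study this question for linear models, but their results do not determine the tabular rate.

**Our Contributions.** We settle both questions up to universal constants.

First, we show that $n$ rounds determine the optimal value of a tabular contextual bandit to within $\Theta(\sqrt{dA/(n\log d)})$. This is smaller by a factor of $\sqrt{\log d}$ than the usual rate for learning a policy. Gains of this kind are known for the Bayes error of a binary prediction problem (Valiant and Valiant, 2011; Jiao et al., 2018). We obtain the gain for every number of actions, under bandit feedback, with no $\log A$ factor and with optimal regret during estimation.

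Second, we give an algorithm with regret $O(\sqrt{dAT}+\sqrt{mdAT}/(\log d)^{1/4})$. This is $o(\sqrt{mdAT})$ when $m$ and $d$ both grow.

Third, we prove a matching lower bound. It holds even when experiments have no cost and only reveal a feature, without affecting the rewards.

## 2 Contextual Bandits with Costly Observations

This section defines the model and records the known results that we use.

**Notations.** Let $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $L=\lceil\log_2d\rceil$. We write $f\lesssim g$ if $f\le Cg$ for a universal constant $C$. Throughout, $m\ge1$ and $d,A\ge2$.

### 2.1 Framework Setup

**Problem Instance.** Experiment $i\in[m]$ has an unknown outcome distribution $p_i$ on $[d]$. Each triple $(i,x,a)\in[m]\times[d]\times[A]$ has an unknown reward distribution on $[0,1]$ with mean $\mu_i(x,a)$.

**Learning Process.** In round $t$, the learner selects an experiment $i_t$ and observes a fresh outcome $x_t\sim p_{i_t}$. It then selects an action $a_t$ and observes a fresh reward from the distribution of $(i_t,x_t,a_t)$.

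**Learning Objective.** Let $\mu_i^*(x)=\max_a\mu_i(x,a)$. The value of experiment $i$ is $V_i=\sum_xp_i(x)\mu_i^*(x)$, and $V^*=\max_iV_i$. The regret is $TV^*$ minus the expected total reward, which equals
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T(V^*-V_{i_t})+\mathbb E\sum_{t=1}^T\big(\mu^*_{i_t}(x_t)-\mu_{i_t}(x_t,a_t)\big).\tag{1}$$
We call the two terms the *experiment regret* and the *action regret*. Every summand is nonnegative.

**Remark 1 (Features and costs).** In a *feature instance*, each round draws an i.i.d. vector $(X_1,\dots,X_m,R_1,\dots,R_A)$, and the learner sees $X_{i_t}$ and then $R_{a_t}$. Our upper bounds hold for all instances, and our regret lower bound uses only feature instances. A price $c_i\in[0,1]$ for experiment $i$ is covered by using the reward $(R_{a_t}+1-c_{i_t})/2$.

### 2.2 Key Tools

**Fact 1** (Audibert and Bubeck, 2009; Degenne and Perchet, 2016). There is a universal $C_0\ge1$ such that, on any $g$-armed bandit with rewards in $[0,1]$, the anytime MOSS algorithm has expected regret at most $C_0\sqrt{(g-1)b}$ after $b$ pulls, for every $b$.

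**Fact 2** (Bernstein and Markov; see Borwein and Erdélyi, 1995). Let $Q$ be a real polynomial of degree at most $r$ with $|Q|\le1$ on $[-1,1]$. Then $|Q'|\le r^2$ on $[-1,1]$, and $|Q(z)|\le(|z|+\sqrt{1+|z|^2})^r\le e^{r|z|}$ for all $z\in\mathbb C$.

**Fact 3** (Sign approximation; see Gilyén et al., 2019). For $0\le t<t+\gamma\le1$ and $0<\delta\le1/4$, there is a polynomial $P:[0,1]\to[0,1]$ of degree $O(\gamma^{-1}\log(1/\delta))$ with $P\le\delta$ on $[0,t]$ and $P\ge1-\delta$ on $[t+\gamma,1]$.

## 3 Estimating the Optimal Value of One Experiment

Each outcome of an experiment defines an $A$-armed bandit, and the value of the experiment is an average of their best means. Averaging reduces variance but does not reduce bias. We therefore build an estimator of a best mean that divides the usual bias by $\sqrt k$ and multiplies the variance by $e^{O(k)}$, and we take $k$ of order $\log d$.

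In the next two lemmas, $\mu^*$ is the best mean of a single $A$-armed bandit, and regret is measured against $\mu^*$. The first lemma gives a test whose output can be large or negative, but whose *expectation* compares $\mu^*$ with a threshold.

**Lemma 1 (Signed threshold test).** *Let $\tau\in\mathbb R$, $\Delta>0$, $0<\delta\le1/4$, and let $k\ge1$ be an integer. There is a procedure $\mathrm{TEST}(\tau,\Delta,k,\delta)$ that makes at most $b=O((A/(k\Delta^2)+k)\log(1/\delta))$ pulls and returns $U$ such that:*

1. *$|U|\le e^{O(k\log(1/\delta))}$ and $\mathbb EU\in[0,1]$;*
2. *$\mathbb EU\le\delta$ if $\mu^*\le\tau$, and $\mathbb EU\ge1-\delta$ if $\mu^*\ge\tau+2\Delta$;*
3. *its expected regret is $O(b(k\Delta+(\mu^*-\tau)_+))$.*

Combining these tests at a random threshold improves a rough estimate $z$ of $\mu^*$.

**Lemma 2 (Refinement).** *There is a universal $K\ge1$ with the following property. For every $z\in\mathbb R$, $\varepsilon>0$ and power of two $k\ge1$, a procedure $\mathrm{REFINE}(z,\varepsilon,k)$ makes at most $b=K(A/(k\varepsilon^2)+k)$ pulls and returns $Z$ with*
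$$|Z-z|\le\varepsilon e^{Kk},\qquad|\mathbb EZ-\mu^*|\le18\varepsilon+(|z-\mu^*|-k\varepsilon)_+.$$
*Its expected regret is $O(b(k\varepsilon+|z-\mu^*|))$.*

Refinement incurs more regret than MOSS. Algorithm 1 compensates by calling it rarely and reweighting the result.

> **Algorithm 1.** $\mathrm{EVAL}(i,n)$
>
> 1. Let $k$ be the largest of $1,2,4,\dots$ with $e^{2Kk}\le\sqrt d$, or $k=1$ if there is none. Set $\hat\mu_x=0$ for all $x$.
> 2. Run experiment $i$ for $n$ rounds. Each outcome $x$ has its own copy of the following process, which advances by one pull whenever $x$ appears. For $u=1,2,4,\dots$, perform an epoch of $6u$ pulls:
>    - Make five independent MOSS runs of length $u$. Let $z$ be the median of their average rewards.
>    - If $u<2K$, run MOSS for $u$ more pulls and then set $\hat\mu_x=z$.
>    - If $u\ge2K$, let $k_u$ be the largest power of two at most $\min\{k,u/(2K)\}$, and let $\varepsilon_u=\sqrt{2KA/(k_uu)}$. With probability $1/k_u$ let $Z=\mathrm{REFINE}(z,\varepsilon_u,k_u)$, and otherwise let $Z=z$. Finish the epoch with MOSS and then set $\hat\mu_x=z+k_u(Z-z)$.
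> 3. Return $\hat V=\sum_x(N_x/n)\hat\mu_x$, clipped to $[0,1]$, where $N_x$ counts the appearances of $x$.

### 3.1 Analysis of EVAL and Its Discussion

**Theorem 1.** *For $n\ge dL$, the procedure $\mathrm{EVAL}(i,n)$ has action regret $O(\sqrt{dAn})$ and satisfies*
$$\mathbb E(\hat V-V_i)^2\lesssim\min\Big\{1,\frac{dA}{nL}\Big\}.$$

**Remark 2.** Learning an $\varepsilon$-optimal policy takes order $dA/\varepsilon^2$ rounds in the worst case. For $\varepsilon\le\min\{1,\sqrt A/L\}$, Theorem 1 estimates the optimal value with $O(dA/(\varepsilon^2\log d))$ rounds. The outcome distribution may be unknown and nonuniform. The proofs for this section are in Appendix B.

## 4 A Tournament over Experiments Achieves Optimal Regret

We now use EVAL to choose an experiment. A knockout tournament with slowly growing match lengths avoids a union bound over the $m$ experiments. Repeating it at increasing accuracy lets us discard poor experiments before they become expensive.

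Let $e(n)=C\sqrt{dA/(nL)}$ be the root mean squared error bound from Theorem 1. Define $n_j=4^jdL$, and let $J$ be the largest integer with $n_J\le T/(m\sqrt L)$. Put $e_j=e(n_j)=2^{J-j}e_J$ and $t_j=3^{J-j}e_J$.

> **Algorithm 2.** Tournament over Experiments (stopped after $T$ rounds)
>
> 1. List all experiments. Add duplicates until the length of the list is a power of two.
> 2. For phases $j=0,\dots,J$:
>    - Run a knockout tournament on the list. In stage $s=0,1,\dots$, evaluate each remaining entry by EVAL with $\lceil1.5^s\rceil n_j$ rounds. The larger estimate in each pair advances. Let $c_j$ be the winner.
>    - If $j<J$, then for each position in the list, evaluate its entry and $c_j$ afresh with $n_j$ rounds each. If the entry's estimate is lower by more than $t_j$, overwrite the entry with $c_j$.
> 3. Use experiment $c_J$ in all remaining rounds, with one copy of MOSS per outcome.

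**Regret Bound and Discussion.** Appendix C proves the following guarantee.

**Theorem 2.** *For $T\ge mdL^3$, Algorithm 2 satisfies*
$$\mathrm{Reg}(T)\lesssim\sqrt{dAT}+\frac{\sqrt{mdAT}}{L^{1/4}}.$$

The fourth root arises because the logarithmic gain applies to only one of two costs. Evaluating every experiment for $n$ rounds incurs action regret $m\sqrt{dAn}$. Committing to the winner costs $T\sqrt{dA/(nL)}$. The two balance at $n=T/(m\sqrt L)$.

## 5 Matching Lower Bounds

This section shows that both costs are unavoidable.

**Hard Instances.** Half of the outcomes of each experiment make it hard to act well, and contribute the same value to every experiment. The other half determine which experiment is best. Their mean rewards are drawn from one of two priors that are nearly indistinguishable, even under adaptive sampling. For $\theta\in\mathbb R^A$, write $\mathrm{rg}(\theta)=\max_a\theta(a)-\min_a\theta(a)$.

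**Lemma 3 (Two priors).** *There are universal $c_1,C_1>0$ such that, for $0<\varepsilon\le c_1\min\{1,\sqrt A/L\}$, there exist distributions $\nu_0,\nu_1$ on $[-1/4,1/4]^A$ with these properties:*

1. *$\mathbb E_{\nu_1}\mathrm{rg}-\mathbb E_{\nu_0}\mathrm{rg}\ge\varepsilon/6$, and $\mathrm{rg}\le256L\varepsilon$ under both.*
2. *Under both, $\Pr[\|\theta\|_1>C_1L^2\varepsilon]\le2^{-30L^2}$.*
3. *Suppose a procedure makes at most $w$ adaptive pulls of Bernoulli arms with means $1/2+\theta(a)$. Its transcript laws under $\theta\sim\nu_0$ and $\theta\sim\nu_1$ are within total variation distance $8^{-L}\exp(C_1L^2\varepsilon^2w/A)$.*

**Regret Bound and Discussion.** Appendix D proves this lemma and deduces the following theorem.

**Theorem 3.** *(i) For $n\ge dL$, every adaptive procedure that estimates the value of an experiment in $n$ rounds has mean squared error $\gtrsim\min\{1,dA/(nL)\}$ on some instance.*

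*(ii) For $T\ge mdAL^4$, every learner has, on some feature instance,*
$$\mathrm{Reg}(T)\gtrsim\sqrt{dAT}+\frac{\sqrt{mdAT}}{L^{1/4}}.$$

Together, Theorems 1–3 give the two minimax rates stated in the abstract.

## 6 Conclusion and Future Directions

We determined the minimax regret of choosing what to observe in a tabular contextual bandit, and the minimax error of estimating its optimal value. Both lie below the rate suggested by counting parameters, by different powers of $\log d$. Our constants are large, and we do not characterize the regret for $T<mdAL^4$. When the experiments are overlapping subsets of a common feature vector, Theorem 2 still applies, but the overlap may allow a better rate. Sequential choice of several observations is another open case.

## References

- Atan, O. and van der Schaar, M. Data-driven online decision making with costly information acquisition. arXiv:1602.03600, 2016.
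- Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- Blackwell, D. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.
- Borwein, P. and Erdélyi, T. *Polynomials and Polynomial Inequalities*. Springer, 1995.
- Cai, T. and Low, M. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- Degenne, R. and Perchet, V. Anytime optimal algorithms in stochastic multi-armed bandits. *ICML*, 2016.
- Falahatgar, M., Orlitsky, A., Pichapati, V., and Suresh, A. Maximum selection and ranking under noisy comparisons. *ICML*, 2017.
- Feige, U., Raghavan, P., Peleg, D., and Upfal, E. Computing with noisy information. *SIAM J. Comput.*, 1994.
- Fiegel, C., Ménard, P., Kozuno, T., Munos, R., Perchet, V., and Valko, M. Adapting to game trees in zero-sum imperfect information games. *ICML*, 2023.
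- Foster, D., Krishnamurthy, A., and Luo, H. Model selection for contextual bandits. *NeurIPS*, 2019.
- Gilyén, A., Su, Y., Low, G. H., and Wiebe, N. Quantum singular value transformation and beyond. *STOC*, 2019.
- Høyer, P., Mosca, M., and de Wolf, R. Quantum search on bounded-error inputs. *ICALP*, 2003.
- Jiao, J., Han, Y., and Weissman, T. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory*, 2018.
- Kong, W., Brunskill, E., and Valiant, G. Sublinear optimal policy value estimation in contextual bandits. *AISTATS*, 2020.
- Lee, J., Kong, W., Pacchiano, A., Muthukumar, V., and Brunskill, E. Estimating optimal policy value in general linear contextual bandits. arXiv preprint, 2023.
- Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.
- Nisan, N. and Szegedy, M. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.
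- Pashayan, H., Wallman, J., and Bartlett, S. Estimating outcome probabilities of quantum circuits using quasiprobabilities. *Phys. Rev. Lett.*, 2015.
- Servedio, R., Tan, L.-Y., and Thaler, J. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. *COLT*, 2012.
- Valiant, G. and Valiant, P. The power of linear estimators. *FOCS*, 2011.
- Wang, D., You, X., Li, T., and Childs, A. Quantum exploration algorithms for multi-armed bandits. *AAAI*, 2021.
- Zamir, G., Boone, V., Zurek, M., and Chen, Y. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.
- Zolghadr, N., Bartók, G., Greiner, R., György, A., and Szepesvári, C. Online learning with costly features and labels. *NeurIPS*, 2013.

# Appendix

## A Extended Related Works

**Learning with Costly Observations.** For online probing with free labels, the upper bound of Zolghadr et al. (2013) involves the product of the number of feature subsets and the entropy of the predictor class. Their lower bound reflects only the number of subsets. Atan and van der Schaar (2016) give optimistic algorithms for bandit rewards, and in our notation their guarantee is at least of order $\sqrt{mdAT}$. Fiegel et al. (2023) show that the square root of the tree size is optimal, up to logarithms, for the worst tree of a given size and fixed depth. This does not determine the rate for our particular tree. For unrestricted tabular MDPs, Zamir et al. (2026) attain the classical lower bound with no logarithmic factor when there are many episodes.

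**Estimating Optimal Values.** Kong et al. (2020) and Lee et al. (2023) estimate optimal values in linear contextual bandits, and Foster et al. (2019) use fast estimators of prediction error for model selection. Polynomial approximation and moment matching for nonsmooth functionals are due to Lepski et al. (1999), and were developed by Cai and Low (2011), Valiant and Valiant (2011), and Jiao et al. (2018). These works treat sums of functions of one or two parameters under passive sampling. Here each summand is a maximum of $A$ parameters that are sampled adaptively.

**Sources of the Techniques.** The recursion in Lemma 1 is the robust quantum search recursion of Høyer et al. (2003). Wang et al. (2021) apply quantum amplification to bandits with quantum access to rewards, whereas we use only classical samples. Signed weights are a known device for simulating quantum circuits (Pashayan et al., 2015), and Servedio et al. (2012) study the related tradeoff between polynomial degree and coefficient size. The first step of Lemma 3 is the argument of Nisan and Szegedy (1994) for the approximate degree of OR. Tournaments with growing match lengths appear in Feige et al. (1994) and Falahatgar et al. (2017).

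## B Analysis for EVAL in Section 3

By randomized rounding, we may assume that rewards are binary. We say that $U$ has *height* at most $H\ge0$ if $|U|\le e^H$.

Let $P(y)=\sum_{j\le r}c_jy^j$ map $[0,1]$ into $[0,1]$, with $r\ge1$. Fact 2 gives $|P|\le e^{5r}$ on the circle of radius $2$, so Cauchy's estimate gives $\sum_j|c_j|\le2e^{5r}$. Hence, if $U_1,\dots,U_r$ are independent with mean $y$ and height at most $H$, then
$$\sum_{j\le r}c_jU_1\cdots U_j\quad\text{has mean }P(y)\text{ and height at most }r(H+6).\tag{2}$$

### B.1 Proof of Lemma 1

If $\tau<0$, return $1$. Otherwise, if $\tau+\Delta>1$, return $0$. We may therefore assume $0\le\tau<\tau+\Delta\le1$. Call arm $a$ *good* if $\mu_a\ge\tau+\Delta$. Set
$$B=\min\{A,k^2\},\qquad g=\lceil A/B\rceil,\qquad r=\lceil k/\sqrt B\rceil.$$
At least one of $g$ and $r$ equals $1$. Partition the arms into $B$ nonempty groups of size at most $g$.

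**Step 1: Propose an arm.** Let $b_0=\lceil16C_0^2g/(r\Delta)^2\rceil$ and $\beta=16C_0\sqrt{gb_0}$. A *proposal* chooses a uniformly random group and runs MOSS on it for $b_0$ pulls, with arms $a_s$ and rewards $Y_s$. It stops and returns $\bot$ as soon as $\sum_{s\le t}(Y_s-\tau)<-\beta$. If this never happens, it returns the arm pulled at a uniformly random time in $[b_0]$.

Suppose that $\mu^*\ge\tau+2\Delta$ and that the chosen group contains a best arm. Consider the run without stopping.

- A stop requires either $\sum_{s\le b_0}(\mu^*-\mu_{a_s})>\beta/2$ or $\min_t\sum_{s\le t}(Y_s-\mu_{a_s})<-\beta/2$. By Markov's and Kolmogorov's inequalities, this has probability at most $1/8+1/256\le1/4$.
- The arm at the random time has gap greater than $\Delta$ with probability at most $C_0\sqrt{(g-1)/b_0}/\Delta$. This is $0$ when $g=1$ and at most $1/4$ when $r=1$.

Thus, when $\mu^*\ge\tau+2\Delta$, a proposal returns a good arm with probability at least $1/(2B)$.

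For any arm means and any group, optional stopping gives $\mathbb E\sum_s(\tau-\mu_{a_s})\le\beta+1$, where the sum is over the pulls actually made. Since $(\beta+1)/b_0\le5r\Delta$, a proposal has expected regret at most $b_0\rho$, where
$$\rho=5r\Delta+(\mu^*-\tau)_+.$$
Its output $O$ is chosen at a uniformly random time, so
$$\mathbb E\big[(\mu^*-\mu_O)\mathbb I\{O\ne\bot\}\big]\le\rho.\tag{3}$$

**Step 2: Filter an arm.** Let $b_1=\lceil(r\Delta)^{-2}\rceil$, and let $\phi(y)$ be $1/2+(y-b_1\tau)/(8\sqrt{b_1})$ clipped to $[0,1]$. Define $G(\mu)=\mathbb E\phi(\mathrm{Bin}(b_1,\mu))$. Then
$$G'(\mu)=b_1\mathbb E[\phi(Y+1)-\phi(Y)]\ge0,\qquad Y\sim\mathrm{Bin}(b_1-1,\mu).$$
Let $\mu\in[\tau,\tau+\Delta]$. With probability at least $3/4$ we have $|Y-\mathbb EY|\le\sqrt{b_1}$. Since $\Delta\sqrt{b_1}\le2$, both $Y$ and $Y+1$ are then within $4\sqrt{b_1}$ of $b_1\tau$, where $\phi$ is linear. Hence $G'(\mu)\ge3\sqrt{b_1}/32$ and
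$$G(\tau+\Delta)-G(\tau)\ge\frac3{32r}.$$

Making $b_1$ pulls of arm $a$ gives an unbiased estimate of $G(\mu_a)$ of height $0$. For each $j\ge0$, apply Fact 3 with $t=G(\tau)$, $\gamma=3/(32r)$ and error $\eta_j=2^{-j-10}$, and then apply (2). This gives *filter $j$*, an unbiased estimator of a number $F_j(a)\in[0,1]$ such that
$$F_j(a)\le\eta_j\ \text{ if }\mu_a\le\tau,\qquad F_j(a)\ge1-\eta_j\ \text{ if $a$ is good}.$$
It makes a fixed number $O((j+1)(1/(r\Delta^2)+r))$ of pulls and has height $O((j+1)r)$.

**Step 3: Amplify.** We define procedures $\mathcal S_j$ that return a pair $(O,W)$. Whenever $O=\bot$, we skip the filter and set $W=0$.

- $\mathcal S_0$ obtains $O$ from a proposal and lets $W$ be the output of filter $0$ on $O$.
- $\mathcal S_{j+1}$ runs $\mathcal S_j$ three times independently and obtains $(O,W)$, $(O',W')$ and $(O'',W'')$. It runs filter $j+1$ on $O$, obtains $\hat F$, and returns $\big(O,\;W(3-4W')(3-4W'')\hat F\big)$.

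For $\mathcal S_j$, let $w_j(a)=\mathbb E[W\mathbb I\{O=a\}]$ and $w_j=\sum_aw_j(a)=\mathbb EW$. Independence gives
$$w_{j+1}(a)=w_j(a)(3-4w_j)^2F_{j+1}(a).\tag{4}$$
The map $w\mapsto w(3-4w)^2$ sends $\sin^2\alpha$ to $\sin^23\alpha$, so it preserves $[0,1]$. By induction, $w_j(a)\ge0$ and $w_j\le1$.

Let $I=\lceil\log_9B\rceil$. Run $\mathcal S_0,\dots,\mathcal S_I$ independently, with weights $W_0,\dots,W_I$, and put $U_0=1-\prod_j(1-W_j)$. Then $\mathbb EU_0=1-\prod_j(1-w_j)\in[0,1]$.

**Step 4: Separate the two cases.** If $\mu^*\le\tau$, then $w_j\le\eta_j$ for every $j$, so $\mathbb EU_0\le2^{-9}$.

Now let $\mu^*\ge\tau+2\Delta$, and suppose that $\sum_{j\le I}w_j\le1/8$. Then
$$w_I\overset{(a)}{\ge}\frac{9^I}{2B}\prod_{j<I}\Big(1-\frac{4w_j}3\Big)^2\prod_{j\le I}(1-\eta_j)\overset{(b)}{\ge}\frac12\cdot\frac23\cdot(1-2^{-9})>\frac18,$$
where (a) sums (4) over the good arms and uses Step 1, and (b) uses $\prod(1-x_j)\ge1-\sum x_j$. This is a contradiction. Hence $\sum_jw_j>1/8$ and $\mathbb EU_0\ge1-e^{-1/8}>0.11$.

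Apply Fact 3 to this constant gap, and apply (2) to $O(\log(1/\delta))$ independent copies of $U_0$. The result $U$ satisfies item 2 and has mean in $[0,1]$.

**Step 5: Bound the pulls, height and regret.** Passing from $\mathcal S_j$ to $\mathcal S_{j+1}$ triples the number of pulls and adds one filter. It also triples the height and adds $O((j+1)r)$. Since $\sum_j(j+1)3^{-j}<\infty$ and $3^I\le3\sqrt B$, the variable $U_0$ has height $O(r\sqrt B)=O(k)$, and its number of pulls is
$$O\Big(\sqrt B\Big(\frac g{r\Delta^2}+r\Big)\Big)=O\Big(\frac A{k\Delta^2}+k\Big).$$
Both bounds are multiplied by $O(\log(1/\delta))$ for $U$.

The schedule of proposals and filters is fixed in advance, and every filter acts on the output of one proposal. By Step 1 and (3), the expected regret is at most $\rho$ per scheduled pull. Since $r\le k$, item 3 follows. ∎

### B.2 Proof of Lemma 2

**Step 1: Define the procedure.** Draw $\tau$ uniformly from $[z-k\varepsilon,z+k\varepsilon]$. For $\ell=0,\dots,\log_2k$, put $\Delta_\ell=2^\ell\varepsilon$ and $\delta_\ell=4^{-\ell-1}$, and run independently
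$$U_\ell=\mathrm{TEST}(\tau,\Delta_\ell,k2^{-\ell},\delta_\ell),\qquad U'_\ell=\mathrm{TEST}(\tau-2\Delta_\ell,\Delta_\ell,k2^{-\ell},\delta_\ell).$$
Set $H_{-1}=0$ and $H_\ell=U_\ell+(1-U_\ell)U'_\ell H_{\ell-1}$. Return $Z=z-k\varepsilon+2k\varepsilon H_{\log_2k}$.

Since $\sum_\ell(\ell+1)2^{-\ell}<\infty$, Lemma 1 shows that there are $O(A/(k\varepsilon^2)+k)$ pulls and that $H_{\log_2k}$ has height $O(k)$. Every test has $(k2^{-\ell})\Delta_\ell=k\varepsilon$ and a threshold of at least $z-3k\varepsilon$. This gives the regret bound.

**Step 2: Bound the bias.** Given $\tau$, let $y_\ell,y'_\ell,h_\ell$ be the means of $U_\ell,U'_\ell,H_\ell$. By independence they obey the same recursion. They lie in $[0,1]$, and
$$\max\{y_\ell,\;y'_\ell h_{\ell-1}\}\le h_\ell\le y_\ell+\min\{y'_\ell,\;h_{\ell-1}\}.$$
Write $h(\tau)=h_{\log_2k}$, and let $0\le j\le\log_2k$.

- If $\mu^*\ge\tau+2\Delta_j$, then $y_j\ge1-\delta_j$ and $y'_\ell\ge1-\delta_\ell$ for all $\ell$. So $h(\tau)\ge1-\sum_{\ell\ge j}\delta_\ell$.
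- If $\mu^*\le\tau-2\Delta_j$, then $y'_j\le\delta_j$ and $y_\ell\le\delta_\ell$ for all $\ell$. So $h(\tau)\le2\sum_{\ell\ge j}\delta_\ell$.

In both cases $h(\tau)$ is within $4^{-j}$ of $\mathbb I\{\tau<\mu^*\}$. Taking the largest admissible $j$, if there is one, gives
$$|h(\tau)-\mathbb I\{\tau<\mu^*\}|\le\min\Big\{1,\frac{16\varepsilon^2}{(\tau-\mu^*)^2}\Big\}+\frac1{k^2}.$$
The right side integrates to at most $18\varepsilon$ over the interval $[z-k\varepsilon,z+k\varepsilon]$. Finally, $\mathbb EZ=z-k\varepsilon+\int h$. Replacing $h$ by the indicator in this expression gives the point of the interval nearest to $\mu^*$, which is at distance $(|z-\mu^*|-k\varepsilon)_+$ from $\mu^*$. ∎

### B.3 Proof of Theorem 1

Condition on the $n$ outcomes. The processes of different outcomes are then independent.

**Step 1: Analyze one epoch.** The average reward of a MOSS run of length $u$ has mean absolute deviation from $\mu^*$ at most $s=2C_0\sqrt{A/u}$. For the median of five runs, $\Pr[|z-\mu^*|>y]\le10(s/y)^3$. Therefore $\mathbb E(z-\mu^*)^2\lesssim A/u$.

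Suppose $u\ge2K$. By the choice of $k_u$ and $\varepsilon_u$, REFINE makes at most $u$ pulls. At the end of the epoch,
$$|\mathbb E\hat\mu_x-\mu^*|\overset{(a)}{\le}18\varepsilon_u+\frac{\mathbb E(z-\mu^*)^2}{4k_u\varepsilon_u}\overset{(b)}{\lesssim}\varepsilon_u\lesssim\sqrt{\frac A{ku}}+\frac{\sqrt A}u,\tag{5}$$
where (a) uses Lemma 2 and $(y-t)_+\le y^2/(4t)$, and (b) uses $k_u\varepsilon_u^2=2KA/u$. Similarly,
$$\mathbb E(\hat\mu_x-\mu^*)^2\lesssim\frac Au+k_u\varepsilon_u^2e^{2Kk}\lesssim\frac Aue^{2Kk}.\tag{6}$$
REFINE is called with probability $1/k_u$, so it contributes regret $O(u(\varepsilon_u+\sqrt{A/u}))$. The whole epoch thus has regret $O(\sqrt{Au})$. When $u<2K$, the regret bound and the final bounds in (5) and (6) hold trivially.

**Step 2: Sum over outcomes.** An unfinished epoch has no more regret than a finished one. The action regret is therefore $O(\sum_x\sqrt{AN_x})=O(\sqrt{dAn})$.

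If $N_x\ge6$, the last finished epoch has $u\ge N_x/24$. If $N_x<6$, the error of $\hat\mu_x=0$ is at most $1$. Let $\bar V=\sum_x(N_x/n)\mu^*_i(x)$. By (5) and (6), the unclipped estimate satisfies, conditionally on the outcomes,
$$|\mathbb E\hat V-\bar V|\lesssim\sqrt{\frac{dA}{nk}}+\frac{d\sqrt A}n,\qquad\mathrm{Var}(\hat V)\lesssim\frac Ane^{2Kk}.$$
The choice of $k$ gives $k\gtrsim L$ and $e^{2Kk}\lesssim\sqrt d\lesssim d/L$. The assumption $n\ge dL$ gives $d\sqrt A/n\le\sqrt{dA/(nL)}$. Over the random outcomes, $\mathbb E(\bar V-V_i)^2\le1/n$. Clipping does not increase the error and caps it at $1$. ∎

## C Analysis for Algorithm 2 in Section 4

We prove Theorem 2. Write $\Delta(i)=V^*-V_i$. By (1), it suffices to bound the regret of all phases followed by $T$ rounds with $c_J$.

**Step 1: Analyze one tournament.** The winner of a match is worse than the better contestant by at most the sum of their absolute estimation errors. In stage $s$ of phase $j$, this sum has conditional mean at most $2e_j1.5^{-s/2}$. These means add up to at most $11e_j$ along any path in the bracket. Thus, given the list, the entry reaching any node has expected gap at most $11e_j$ more than the gap of any leaf below that node.

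Let $g_j$ be the smallest gap in the list at the start of phase $j$. We obtain $\mathbb E[\Delta(c_j)-g_j]\le11e_j$.

**Step 2: Track the best entry.** A fixed best entry is overwritten only if two absolute estimation errors sum to more than $t_j$. Given the past, this has probability at most $4e_j^2/t_j^2=4(4/9)^{J-j}$. In that event it is replaced by $c_j$. Hence
$$\mathbb Eg_{j+1}\le\mathbb Eg_j+44e_j(4/9)^{J-j}=\mathbb Eg_j+44(8/9)^{J-j}e_J.$$
Since $g_0=0$, we have $\mathbb Eg_j\lesssim e_J$ and $\mathbb E\Delta(c_j)\lesssim e_j$ for every $j$.

**Step 3: Track all entries.** After phase $j$, each entry either equals $c_j$ or has passed its comparison with $c_j$. Its expected gap is at most $\mathbb E\Delta(c_j)+t_j+2e_j\lesssim t_j$. By Step 1, every evaluation in phase $j\ge1$ uses an experiment with expected gap $O(t_{j-1})=O(t_j)$.

**Step 4: Sum the regret.** The evaluation lengths in phase $j$ are deterministic. They total $O(mn_j)$, because $\sum_s2^{-s}1.5^s<\infty$. By Theorem 1, the action regret of the phase is $O(m\sqrt{dAn_j})$. Therefore
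$$\begin{aligned}\mathrm{Reg}(T)&\overset{(a)}{\lesssim}mn_0+m\sum_{j\le J}\big(n_jt_j+\sqrt{dAn_j}\big)+Te_J+\sqrt{dAT}\\&\overset{(b)}{\lesssim}mdL+m\sqrt{dAn_J}+T\sqrt{\frac{dA}{n_JL}}+\sqrt{dAT},\end{aligned}$$
where (a) bounds the gaps in phase $0$ by $1$ and applies Fact 1 to the final rounds, and (b) uses $n_jt_j=(3/4)^{J-j}n_Je_J$. Now $n_J$ is within a factor of $4$ of $T/(m\sqrt L)$, and $T\ge mdL^3$. Each of the first three terms is therefore $O(\sqrt{mdAT}/L^{1/4})$. ∎

## D Analysis for the Lower Bounds in Section 5

### D.1 Proof of Lemma 3

Given parameters $(q,s)\in[0,\bar q]\times[-S,S]$, let $\theta=s\varepsilon u$, where $u\in\{0,1\}^A$ has i.i.d. Bernoulli($q$) coordinates. Then
$$\mathbb E\,\mathrm{rg}(\theta)=|s|\varepsilon f(q),\qquad f(q)=1-(1-q)^A-q^A.$$
Note that $f\in[0,1]$, $f(0)=f(1)=0$ and $f(1/A)\ge1/2$. We use two choices of parameters.

- *Many actions*, $A\ge80L^2$: let $\kappa=L$, $\bar q=5L^2/A$ and $S=1$.
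- *Few actions*, $A<80L^2$: let $\kappa=\max\{1,\lfloor\sqrt{A/80}\rfloor\}$, $\bar q=1$ and $S=256L/\kappa$. Here $\sqrt A/18\le\kappa\le L$.

For small $c_1$, we have $S\varepsilon\le1/4$ in both cases.

**Step 1: Cancel the moments up to degree $\kappa$.** We claim that no polynomial $P$ of degree at most $\kappa$ is within $0.1$ of $f$ on $[0,\bar q]$.

If $\kappa=\bar q=1$, such a $P$ would be linear and at most $0.1$ at both endpoints, which contradicts $f(1/A)\ge1/2$. Otherwise $\kappa^2\le A\bar q/5$. Since $|P-1/2|\le0.6$, Fact 2 gives $|P'|\le1.2\kappa^2/\bar q\le0.24A$. This contradicts $P(1/A)-P(0)\ge0.3$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega$ on $[0,\bar q]$ with total variation norm $1$ such that
$$\int q^j\,d\omega=0\quad(0\le j\le\kappa),\qquad\int f\,d\omega\ge0.1.$$

**Step 2: Cancel the remaining moments up to degree $L$.** We construct a signed measure $\eta$ on $[-S,S]$ with
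$$\int s^j\,d\eta=1\quad(\kappa<j\le L),\qquad\int(1+|s|)\,d|\eta|\le\frac1{20}.\tag{7}$$
If $\kappa=L$, take $\eta=0$. Otherwise we are in the case of few actions. By the same duality, it suffices to show $|P(1)|\le1/20$ whenever $P\in\mathrm{span}\{s^j:\kappa<j\le L\}$ and $|P(s)|\le1+|s|$ on $[-S,S]$.

Write $Q(s)=P(s)/s=\sum_{j\ge\kappa}c_js^j$ and $M=\max_{[-S,S]}|Q|$. Fact 2 gives $|Q|\le Me^\kappa$ on the circle of radius $256$. By Cauchy's estimate,
$$\sum_j|c_j|\le2M(e/256)^\kappa\le M/40.$$
So $|Q|\le M/40$ on $[-1,1]$. On the rest of $[-S,S]$ we have $|Q|\le2$. It follows that $M\le2$ and $|P(1)|\le1/20$, which proves (7).

**Step 3: Define the priors.** Let $\zeta=\omega\otimes(\delta_1-\eta)$, where $\delta_1$ is the point mass at $1$. This measure has total mass $0$ and norm at most $1.05$. Write $\zeta=\frac{\|\zeta\|}2(\pi_1-\pi_0)$ with probability measures $\pi_0,\pi_1$, using the Jordan decomposition. Let $\nu_b$ be the law of $\theta$ when $(q,s)\sim\pi_b$. Then
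$$\mathbb E_{\nu_1}\mathrm{rg}-\mathbb E_{\nu_0}\mathrm{rg}\ge\frac2{1.05}\cdot0.1\cdot0.95\,\varepsilon\ge\frac\varepsilon6.$$
Also $\mathrm{rg}\le S\varepsilon\le256L\varepsilon$, so item 1 holds.

With few actions, $\|\theta\|_1\le AS\varepsilon\lesssim L^2\varepsilon$. With many actions, $s=1$, and given $q$ the count $\|u\|_1$ is binomial with mean at most $5L^2$. By the Chernoff bound it exceeds $30L^2$ with probability at most $2^{-30L^2}$. This proves item 2.

**Step 4: Reduce item 3 to a growth bound.** Encode rewards as $y_t\in\{\pm1\}$, and let $\mathbb E_\circ$ denote expectation when $\theta=0$. The likelihood ratio of a transcript under $(q,s)$ is
$$\Lambda(q,s)=\mathbb E_u\prod_t(1+2s\varepsilon u_{a_t}y_t).$$

- With few actions, expand $\Lambda$ in powers of $s$. The coefficient of $s^j$ has degree at most $j$ in $q$. By Steps 1 and 2, $\zeta$ annihilates all terms with $j\le L$.
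- With many actions, $s=1$, and we expand in powers of $q$. By Step 1, $\zeta$ again annihilates all terms of degree at most $L$.

Let $\Lambda(z)$ denote this polynomial at a complex value $z$ of the expansion variable. Take $|z|=8S$ in the first case and $|z|=8\bar q$ in the second. We will prove
$$\mathbb E_\circ|\Lambda(z)|\le\exp(C_1L^2\varepsilon^2w/A).\tag{8}$$
Cauchy's formula then shows that, on the support of $\zeta$, the term of degree $j$ has mean absolute value at most $8^{-j}$ times the right side. Summing over $j>L$ gives item 3.

**Step 5: Prove (8).** With few actions, fix $u$. Each factor $1+2z\varepsilon u_{a_t}y_t$ has conditional mean square modulus at most $1+256S^2\varepsilon^2$. By the Cauchy–Schwarz inequality and averaging over $u$, we get $\mathbb E_\circ|\Lambda(z)|\le\exp(128S^2\varepsilon^2w)$. Since $S^2\lesssim L^2/A$, (8) follows.

With many actions, $|z|=40L^2/A\le1/2$ and
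$$\Lambda(z)=\prod_a(1+zv_a),\qquad1+v_a=\prod_{t:a_t=a}(1+2\varepsilon y_t).$$
For $v>-1$, define
$$\psi(v)=1+v\,\mathrm{Re}\,z+5|z|\big(v-\ln(1+v)\big).$$
We have $v-\ln(1+v)\ge v^2/(2+2|v|)$. This implies $\psi\ge1/2$, as one sees by considering $|v|\le1$ and $|v|\ge1$ separately. It also implies $\psi(v)\ge|1+zv|$, because
$$|1+zv|-1-v\,\mathrm{Re}\,z\le\min\Big\{\frac{|zv|^2}2,\,2|zv|\Big\}\le|z|\min\Big\{\frac{v^2}4,\,2|v|\Big\}\le\frac{5|z|v^2}{2+2|v|}.$$

A pull of arm $a$ changes only $v_a$ and preserves its conditional mean. It raises the conditional mean of $-\ln(1+v_a)$ by $-\frac12\ln(1-4\varepsilon^2)\le4\varepsilon^2$. So it raises that of $\psi(v_a)$ by at most $20|z|\varepsilon^2\le40|z|\varepsilon^2\psi(v_a)$. Since $\psi(0)=1$,
$$\mathbb E_\circ|\Lambda(z)|\le\mathbb E_\circ\prod_a\psi(v_a)\le\exp(40|z|\varepsilon^2w)=\exp(1600L^2\varepsilon^2w/A).$$
This proves (8). ∎

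### D.2 Proof of Theorem 3

In Steps 1–5, assume $d\ge d_0$ for a sufficiently large universal $d_0$. We use repeatedly that $\mathrm{KL}(\mathrm{Ber}(1/2)\,\|\,\mathrm{Ber}(1/2\pm y))\le4y^2$ for $0\le y\le1/4$.

**Step 1: Construct two types of experiments.** Fix $n\ge d\max\{L,A/L\}$. Let $D=\lfloor d/4\rfloor$ and $\lambda=n/(2D)\in[2n/d,4n/d]$. For a sufficiently small universal $c>0$, put
$$\varepsilon=c\sqrt{\frac A{\lambda L}},\qquad\sigma=\frac1{100}\min\Big\{1,\sqrt{\frac A\lambda}\Big\}.$$
Lemma 3 applies to this $\varepsilon$.

An experiment has $4D$ equally likely outcomes $(j,\chi)\in[2D]\times\{\pm1\}$. Its rewards are Bernoulli with means $1/2+\chi\theta_j(a)$. For $j\le D$, the vector $\theta_j$ equals $\sigma$ at an independent uniformly random action $a_j^*$ and is zero elsewhere. The value of the experiment is then
$$\frac12+\frac\sigma4+\frac1{4D}\sum_{j>D}\mathrm{rg}(\theta_j).$$

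For an experiment of *type* $b\in\{0,1\}$, draw $\theta_{D+1},\dots,\theta_{2D}$ independently from $\nu_b$, conditioned on two events. The first is that their average range is within $\varepsilon/24$ of its mean. The second is that they all satisfy $\|\theta_j\|_1\le C_1L^2\varepsilon$. By Chebyshev's inequality and Lemma 3, the conditioning removes probability at most
$$\frac{(24\cdot256L)^2}D+D\,2^{-30L^2}\le0.01.$$
Every experiment of type 1 has value at least $\varepsilon/48$ more than every experiment of type 0.

**Step 2: The types cannot be distinguished in $n$ uses.** Consider any procedure that uses the experiment at most $n$ times, and first omit the conditioning. Fix the first $n$ outcomes of the experiment, and let $w_j$ count those with index $j$. Change the prior from $\nu_0$ to $\nu_1$ one index at a time.

A reward at $(j,-1)$ is distributed as the complement of a reward at $(j,+1)$, and all other indices can be simulated independently of $\theta_j$. So Lemma 3 bounds the effect of changing index $j$ by $8^{-L}e^{\gamma w_j}$ in total variation. Here $\gamma=C_1c^2L/\lambda\le L/(3\lambda)\le1$.

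Since $w_j\sim\mathrm{Bin}(n,1/(2D))$, we have $\mathbb Ee^{\gamma w_j}\le e^{2\gamma\lambda}\le2^L$. After restoring the conditioning, the two transcript laws are within total variation distance
$$0.02+D4^{-L}\le0.05.\tag{9}$$

The values of the two types are separated by $\varepsilon/48$. By (9), any estimator therefore has mean squared error $\gtrsim\varepsilon^2\gtrsim dA/(nL)$ under one of the types. If $dL\le n<dA/L$, apply this bound with $\lceil dA/L\rceil$ in place of $n$. This proves part (i).

**Step 3: The first $n$ uses incur action regret.** Call a round a *mistake* if its outcome is $(j,+1)$ with $j\le D$ and its action differs from $a_j^*$. Each mistake costs $\sigma$.

Consider any procedure that uses the experiment exactly $n$ times. Fix its outcomes, and let $v_j$ count the appearances of $(j,+1)$. Compare each choice of $a_j^*$ with the instance in which $\theta_j=0$. Pinsker's inequality, the chain rule for KL divergence and averaging over $a_j^*$ bound the expected number of correct actions at $(j,+1)$ by
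$$v_j\Big(\frac1A+\sqrt{\frac{2\sigma^2w_j}A}\Big).$$
We have $\mathbb E[v_j\sqrt{w_j}]=\frac12\mathbb Ew_j^{3/2}\le\frac\lambda2\sqrt{2\lambda}$ and $\sum_{j\le D}\mathbb Ev_j=n/4$. The expected number of mistakes is therefore at least
$$\frac n4\Big(1-\frac12-2\sigma\sqrt{\frac\lambda A}\Big)\ge0.12n.\tag{10}$$

**Step 4: Realize the experiments as features.** Suppose $\lambda\ge AL^3$. Then $\varepsilon\le c/L^2$, so $\|\theta_j\|_1\le1/2$ for all $j$. Let $\theta_{i,j}$ be the parameters of experiment $i$.

In each round, draw $Y$ uniformly from $\{\pm1\}^A$ and set $R_a=(1+Y_a)/2$. Independently for each $i$, draw a uniform index $j_i\in[2D]$, and then draw a sign $\chi_i$ with
$$\Pr[\chi_i=1\mid j_i,Y]=\frac12+\langle\theta_{i,j_i},Y\rangle.$$
The feature $X_i=(j_i,\chi_i)$ is uniform, and $\mathbb E[R_a\mid X_i]=1/2+\chi_i\theta_{i,j_i}(a)$. Thus any collection of our experiments forms a feature instance.

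**Step 5: Combine the two obstacles.** First make all $m$ features identical, so that there is effectively one experiment, and take $n=T$. Step 4 applies, and (10) gives regret at least $0.12T\sigma\gtrsim\sqrt{dAT}$. This proves part (ii) for $m=1$.

For $m\ge2$, also consider $n=\lfloor T/(m\sqrt L)\rfloor$. Then $n\le T/2$ and $\lambda\ge AL^3$. Let $\mathbb P_0$ be the law of the interaction when all experiments are independently of type 0. Let $\mathbb P_i$ be the law when experiment $i$ alone is changed to type 1. Let $T_i$ count the uses of experiment $i$.

*Case 1: $\mathbb P_0[T_i<n]\le0.1$ for every $i$.* Fix $i$. If necessary, continue after round $T$ until experiment $i$ has been used $n$ times. By (10), its first $n$ uses contain at least $0.12n$ mistakes in expectation. The added rounds account for at most $0.1n$ of them. Summing over $i$, the average regret under $\mathbb P_0$ is at least
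$$0.02\,mn\sigma\gtrsim m\sqrt{dAn}\gtrsim\frac{\sqrt{mdAT}}{L^{1/4}}.$$

*Case 2: $\mathbb P_0[T_i<n]>0.1$ for some $i$.* This event can be decided with at most $n$ uses of experiment $i$. By (9), $\mathbb P_i[T_i<n]\ge0.05$. On this event, at least $T/2$ rounds use an experiment whose gap is at least $\varepsilon/48$. The average regret under $\mathbb P_i$ is therefore
$$\gtrsim T\varepsilon\gtrsim T\sqrt{\frac{dA}{nL}}\gtrsim\frac{\sqrt{mdAT}}{L^{1/4}}.$$

The larger of $\sqrt{dAT}$ and $\sqrt{mdAT}/L^{1/4}$ is at least half their sum, which proves part (ii).

**Step 6: Handle bounded $d$.** Let $2\le d<d_0$, so that $d$ and $L$ are bounded by constants.

For part (i), use a single outcome. Compare the instance with all means $1/2$ to the one where a uniformly random action has mean $1/2+y$, with $y=\frac14\min\{1,\sqrt{A/n}\}$. The values differ by $y$. By Pinsker's inequality, the transcript laws are within $\sqrt{2y^2n/A}<1/2$. The mean squared error is thus $\gtrsim y^2$.

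For part (ii) with $m=1$, use the $\Omega(\sqrt{AT})$ bound for Bernoulli bandits (Auer et al., 2002).

For $m\ge2$, use the construction in Step 4 with a single index $j$. All parameters are zero except $\theta_{i^*,1}(a^*)=y=\frac1{16}\sqrt{mA/T}$, where $(i^*,a^*)$ is uniformly random. Then $V^*=1/2+y/2$. By comparison with the all-zero instance, the expected number of rounds that use $(i^*,a^*)$ is at most
$$\frac T{mA}+T\sqrt{\frac{2y^2T}{mA}}\le0.34T.$$
Such a round has mean reward at most $1/2+y$, and every other round has mean reward $1/2$. The regret is therefore at least $0.16yT\gtrsim\sqrt{mAT}$. ∎
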